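# Cancellation of the boundary error in moments of near-neighbour distances

Claude

*Autonomous unpublished manuscript*

Let $M$ points be drawn independently from a positive continuous density on a convex body in $\mathbb R^m$, $m\ge2$. We determine the sets of positive integer moments of the $k$th near-neighbour distance for which some such density makes the relative error in the formula of Evans, Jones & Schmidt $o(M^{-1/m})$. Every exponent must exceed an explicit number $\alpha_m$, and the reciprocals of the exponents must have a finite sum. For the mean distance this is possible exactly when $m\le4$.

**Keywords: near-neighbour distances; boundary effects; lower bounds; Müntz's theorem**

## 1. Introduction

Let $C$ be a compact convex body of unit volume in $\mathbb R^m$, where $m\ge2$. Draw $M$ points independently from a density $\phi$ on $C$, and write $d_{M,k}$ for the distance from one of them to its $k$th nearest neighbour. For a positive integer $\alpha$ put
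$$\Delta_\alpha(M)=M^{\alpha/m}\mathcal E(d_{M,k}^\alpha)-V_m^{-\alpha/m}\frac{\Gamma(k+\alpha/m)}{\Gamma(k)}\int_C\phi^{1-\alpha/m}\,dx,\tag{1.1}$$
where $V_m$ is the volume of the unit ball. Evans, Jones & Schmidt (2002) proved that, if $\phi$ is positive and continuous with bounded partial derivatives, then for every $\rho>0$
$$\Delta_\alpha(M)=O(M^{-1/m+\rho})\quad\text{as }M\to\infty.\tag{1.2}$$

For the mean distance on a flat torus the error is only $O(1/M)$ (Percus & Martin 1998). The loss is caused by the boundary. Its contribution, of order $M^{-1/m}$, was computed under smoothness assumptions by Liitiäinen, Lendasse & Corona (2010), which is the work closest to ours. For rough densities convergence is known (Penrose & Yukich 2011), but we know of no lower bound for the error.

In this paper we ask whether any density at all can improve on the exponent $1/m$. Fix $k$, and say that $\phi$ *cancels* a non-empty set $\Lambda$ of positive integers if $\Delta_\alpha(M)=o(M^{-1/m})$ for each $\alpha\in\Lambda$. Define
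$$b_m=\frac{\int_0^1(1-s^2)^{(m-1)/2}\,ds}{\int_0^1(1-s^2)^m\,ds}-1,\qquad \alpha_m=mb_m-1.\tag{1.3}$$
We show that some positive continuous density on $C$ cancels $\Lambda$ if and only if
$$\min\Lambda>\alpha_m\quad\text{and}\quad\sum_{\alpha\in\Lambda}\frac1\alpha<\infty.\tag{1.4}$$
When (1.4) holds and $\rho>0$ is given, the errors for $\alpha\in\Lambda$ can all be made $O(M^{-2/m+\rho})$. We have $\alpha_4=0.798\ldots$ and $\alpha_5=1.218\ldots$, and the error in the mean can be cancelled precisely in dimensions two, three and four. The method gives two further sharp results.

(i) For measurable densities bounded above and away from zero on $C$, we find the exact smoothness under which (1.2) holds for all $\alpha$.

(ii) To cancel all the moments with $\alpha_m<\alpha\le N$, the ratio $\max\phi/\min\phi$ must be of order at least $N^{2m}$, and this order suffices.

The proofs rest on an identity showing that the error is quadratic in the increments of $\phi$. Such quadratic behaviour is familiar from the estimation of $\int\phi^2$ (Giné & Nickl 2008). Near-neighbour biases are usually cancelled by combining several values of $k$ (e.g. Berrett, Samworth & Yuan 2019), whereas here the statistic is left unchanged.

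Throughout, $\mu$ is Lebesgue measure and $Z=(Z_1,\dots,Z_m)$ is uniform on the unit ball. For a function $g$ on $\mathbb R^m$ we write $g_r(x)=\mathcal E g(x+rZ)$, and we put $j(\eta)=\mathcal E\cos(\eta Z_1)$. The constants implied by $O$, $\ll$ and $\asymp$ never depend on $M$, $r$, $f$ or $\epsilon$.

## 2. The set $C$

Let $C$ have diameter $c_1$ and surface area $|\partial C|$, and let $0<r\le c_1$. The set $\Sigma_r$ of points of $\mathbb R^m$ within distance $r$ of $\partial C$ has measure $O(r)$. Put $\kappa_r=(1_C)_r$. For $x\in C$ and $|z|\le c_1$ we have
$$\kappa_r(x)\ge\frac1{V_mc_1^m},\qquad \mu(C\setminus(C-z))\ge\frac{|z|}{c_1}.\tag{2.1}$$
The first inequality follows by contracting $C$ towards $x$, and the second by considering the chords parallel to $z$.

Let $\kappa(s)=P(Z_1\le s)$. Define $T(v)=|\partial C|\,\kappa^{-1}(v)$ for $\frac12<v<1$, and $T(v)=0$ otherwise.

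**Proposition 2.1.** *For bounded measurable $f$,*
$$\int_C\int_{\kappa_r(x)}^1f(v)\,dv\,dx=r\int Tf\,dv+O(r^2\sup|f|)\quad\text{as }r\to0.\tag{2.2}$$

*Proof.* Let $d(x)$ be the distance from $x$ to $\partial C$. If $C$ contains a ball of radius $\lambda$, then the convex set $\{x\in C:d(x)\ge t\}$ contains a translate of $(1-t/\lambda)C$. Its surface area is therefore $|\partial C|+O(t)$. By the coarea formula, (2.2) holds with $\kappa(d(x)/r)$ in place of $\kappa_r(x)$. In particular,
$$\int_C(1-\kappa(d/r))\,dx=r|\partial C|\,\mathcal EZ_1^++O(r^2).$$

If $n$ is the outer normal, then $\mu(C\setminus(C-z))\le\int_{\partial C}(z\cdot n)^+$. Hence $\int_C(1-\kappa_r)\,dx\le r|\partial C|\,\mathcal EZ_1^+$. A supporting half-space at the nearest boundary point shows that $\kappa_r\le\kappa(d/r)$ on $C$. It follows that $\int_C|\kappa(d/r)-\kappa_r|\,dx=O(r^2)$, which gives (2.2). ■

## 3. The sampling density

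Call $\phi$ *admissible* if it is measurable, vanishes outside $C$ and satisfies $0<a_1\le\phi\le a_2<\infty$ on $C$. All our densities will be admissible, and continuity will always mean continuity on $C$. The normalization $\int\phi=1$ is not used in this section.

Put $a_0=a_1/(V_mc_1^m)$ and $J=[a_0,a_2]$. By (2.1), both $\phi$ and $\phi_r$ map $C$ into $J$. We measure roughness by
$$\Omega(r)=\sup_{|z|\le r}\int_{\mathbb R^m}(\phi(x+z)-\phi(x))^2\,dx.$$
By (2.1), the jump at the boundary forces
$$\Omega(r)\gg r.\tag{3.1}$$

For $g\in L^2(\mathbb R^m)$ let
$$P_r[g](x)=(g(x)-g_r(x))^2,\qquad Q_r[g](x)=\mathcal E(g(x+rZ)-g_r(x))^2.$$
Their sum is $\mathcal E(g(x+rZ)-g(x))^2$. By Plancherel's theorem,
$$\int P_r[g]=\int|\hat g(\xi)|^2(1-j(r|\xi|))^2\,d\xi,\qquad\int Q_r[g]=\int|\hat g(\xi)|^2(1-j(r|\xi|)^2)\,d\xi.\tag{3.2}$$
Since $1-j(\eta)^2\asymp\min(1,\eta^2)$, we obtain
$$\Omega(r)\ll\int Q_r[\phi]\le\int(P_r[\phi]+Q_r[\phi])\le\Omega(r).\tag{3.3}$$

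The errors (1.1) will be expressed through the functional
$$S_r(f)=\int_C\phi(x)\int_{\phi_r(x)}^{\phi(x)}f(v)\,dv\,dx,\qquad f\in C^1(J).\tag{3.4}$$
Write $\|f\|_n$ for the norm in $C^n(J)$. Extend $f$ to $[0,a_0]$ by the constant $f(a_0)$, and put $\tilde f=(vf)'$. Define
$$D_f(v,w)=\int_w^v(v-t)f(t)\,dt=(v-w)^2\int_0^1(1-t)f(w+t(v-w))\,dt.\tag{3.5}$$
For a function $U$ on the unit ball, with mean $\bar U=\mathcal EU(Z)$, let
$$H_f(U)=D_f(U(0),\bar U)+\mathcal E D_{\tilde f}(U(Z),\bar U).$$

**Lemma 3.1.** *We have*
$$S_r(f)=\int_{\mathbb R^m}H_f(\phi(x+r\,\cdot))\,dx.\tag{3.6}$$
*Consequently $|S_r(f)|\ll\|f\|_1\Omega(r)$. If $f\ge\lambda$ and $\tilde f\ge\lambda$ on $J$, where $\lambda>0$, then $S_r(f)\gg\lambda\Omega(r)$.*

*Proof.* Let $A(v)=\int_0^vtf(t)\,dt$. At every point of $\mathbb R^m$,
$$\phi\int_{\phi_r}^\phi f\,dv=D_f(\phi,\phi_r)+A(\phi)-A(\phi_r).$$
On integrating over $x$ we may replace $A(\phi(x))$ by $\mathcal EA(\phi(x+rZ))$. Expand $A$ about $\phi_r(x)$. The linear term has mean zero, and the remainder is $D_{\tilde f}$ because $A''=\tilde f$. This proves (3.6). The two estimates follow from (3.3) and (3.5). ■

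Write $S_r=S_r'+S_r''$, where the two terms are the parts of (3.6) coming from $\Sigma_r$ and from $C\setminus\Sigma_r$. The integrand vanishes elsewhere.

**Lemma 3.2.** *If $\phi$ is continuous, there is $c_2>0$ such that, uniformly for $f\ge0$,*
$$S_r'(f)\ge c_2r\min f-o(r)\|f\|_1\quad\text{as }r\to0.$$

*Proof.* Given $\delta>0$, choose a function $\phi^*$ which is smooth on $C$, admissible with the same bounds, and within $\delta$ of $\phi$. The functions $D_f$ and $D_{\tilde f}$ have Lipschitz constants $O(\|f\|_1)$. Replacing $\phi$ by $\phi^*$ therefore changes $S_r'(f)$ by $O(\delta r\|f\|_1)$.

For $\phi^*$ we have $S_r''(f)=O_\delta(r^2\|f\|_1)$. Moreover $\phi^*_r-\kappa_r\phi^*$ is $O_\delta(r)$ on $C\cap\Sigma_r$ and $O_\delta(r^2)$ on $C\setminus\Sigma_r$. Hence (3.4) gives, for $\phi^*$,
$$S_r'(f)\ge a_1^2\min f\int_C(1-\kappa_r)\,dx-O_\delta(r^2\|f\|_1).$$
The integral is $\gg r$ by (2.1), and $\delta$ is arbitrary. ■

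## 4. The critical exponent

**Lemma 4.1.** *We have $\sqrt2-1<b_m<\frac12$, and $\alpha_m$ is not an integer. Moreover*
$$\int_0^\infty(1-j)^2\,\frac{d\eta}{\eta^2}=b_m\int_0^\infty(1-j^2)\,\frac{d\eta}{\eta^2}.\tag{4.1}$$

*Proof.* By Wallis's integrals, $1+b_m$ equals $(2m+1)!!/(2^m(m!!)^2)$ for odd $m$, and $\pi/2$ times this expression for even $m$. Thus $m(1+b_m)$ is either an odd number divided by an even one, or irrational. Also
$$\frac{1+b_{m+2}}{1+b_m}=1-\frac1{4(m+2)^2},$$
and $1+b_m\to\sqrt2$ by Stirling's formula. The bounds follow from the initial values $b_1=\frac12$ and $b_2=15\pi/32-1<\frac12$.

The density of $Z_1$ is $c(1-s^2)^{(m-1)/2}$, where $c$ is a normalizing constant. Let $Z_1'$ be an independent copy. Then $\mathcal E|Z_1|=2c/(m+1)$, and an integration by parts gives
$$\mathcal E|Z_1-Z_1'|=2\,\mathcal E\big(Z_1(2\kappa(Z_1)-1)\big)=\frac{4c^2}{m+1}\int_{-1}^1(1-s^2)^m\,ds=\frac{2\,\mathcal E|Z_1|}{1+b_m}.$$
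The integrals of $(1-j)\eta^{-2}$ and $(1-j^2)\eta^{-2}$ over $(0,\infty)$ are $\frac\pi2\mathcal E|Z_1|$ and $\frac\pi2\mathcal E|Z_1-Z_1'|$. Since $(1-j)^2=2(1-j)-(1-j^2)$, we obtain (4.1). ■

**Lemma 4.2.** *If $\chi\ge0$ is bounded and non-decreasing, then*
$$\int_0^\infty\chi(\eta)\big((1-j)^2-b_m(1-j^2)\big)\frac{d\eta}{\eta^2}\ge0.$$

*Proof.* By (4.1), it suffices to show that the bracket changes sign only once, from negative to positive. It is negative exactly where $j>(1-b_m)/(1+b_m)$, and this threshold exceeds $\frac13$.

The function $j$ satisfies Bessel's equation $j''+(m+1)j'/\eta+j=0$, so $j^2+j'^2$ is non-increasing. Now $j$ decreases until the first positive zero $\eta_1$ of $j'$, where $j=-j''\le0$. As $Z_1$ is symmetric and unimodal, $j$ is an average of functions $\sin(t\eta)/(t\eta)$, and so $j\ge-1/\pi$. Therefore $|j|\le|j(\eta_1)|\le1/\pi<\frac13$ beyond $\eta_1$, as required. ■

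## 5. Moments of the near-neighbour distance

Let $\phi$ be an admissible probability density and put $a=\alpha/m$. For $x\in C$ and $0<u<1$, let $h_x(u)$ be the radius of the ball about $x$ having probability $u$. The mean density in this ball is $\bar\phi_x(u)=u/(V_mh_x(u)^m)\in J$. Define the bounded function
$$G_\alpha(u)=\int_C\big(\bar\phi_x(u)^{-a}-\phi(x)^{-a}\big)\phi(x)\,dx.$$

As in Percus & Martin (1998) and Evans *et al.* (2002), the ball reaching the $k$th neighbour has probability content distributed as $\mathrm{Beta}(k,M-k)$. Since $M^a\Gamma(M)/\Gamma(M+a)=1+O(1/M)$, this gives
$$\Delta_\alpha(M)=c_3\int_0^1\psi_MG_\alpha\,\frac{du}u+O\Big(\frac1M\Big),\qquad\psi_M(u)=\frac{u^{k+a}(1-u)_+^{M-k-1}}{B(k+a,M-k)},\tag{5.1}$$
where $c_3=V_m^{-a}\Gamma(k+a)/\Gamma(k)$.

**Lemma 5.1.** *Let $r_0=(a_2V_m)^{-1/m}$. Suppose that $\psi\in C^1[0,1]$ and $\psi(0)=0$, and put*
$$f_r(v)=v^{-1-a}\psi(V_mr^mv).\tag{5.2}$$
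*Then, uniformly in $\psi$,*
$$\int_0^1\psi G_\alpha\,\frac{du}u=\alpha\int_0^{r_0}S_r(f_r)\,\frac{dr}r+O\Big(\sup_{a_0/a_2\le u\le1}|\psi(u)|\Big).$$

*Proof.* We have
$$\bar\phi_x(u)^{-a}-\phi(x)^{-a}=a\int_Jv^{-1-a}\big(1\{\bar\phi_x(u)<v\}-1\{\phi(x)<v\}\big)\,dv.$$
For fixed $v$ substitute $u=V_mr^mv$, so that $du/u=m\,dr/r$. The inequalities $\bar\phi_x(u)<v$, $r<h_x(u)$ and $\phi_r(x)<v$ are equivalent. If $r<r_0$, then $r<c_1$ and every $v\in J$ gives $u<1$, and this range yields the main term. If $r\ge r_0$, then $u\ge a_0/a_2$. ■

For $\psi=\psi_M$ and large $M$ we have $\|f_r\|_3\ll(Mr^m)^{k+a}e^{-cMr^m}$ for some $c>0$. Hence, for fixed $\gamma>0$,
$$\Delta_\alpha(M)=\alpha c_3\int_0^{r_0}S_r(f_r)\,\frac{dr}r+O\Big(\frac1M\Big),\qquad\int_0^\infty r^\gamma\|f_r\|_3\,\frac{dr}r\ll M^{-\gamma/m}.\tag{5.3}$$
In both integrals, any range of $r$ bounded away from zero contributes an exponentially small amount.

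For lower bounds we need weights which vary more slowly than $\psi_M$.

**Lemma 5.2.** *Let $0<\beta\le1$, $q\ge1+\beta/m$ and $\psi(u)=u(u+\epsilon)^{-q}$. If $\Delta_\alpha(M)=O(M^{-\beta/m})$, then*
$$\int_0^1\psi G_\alpha\,\frac{du}u=O\Big(\int_0^1u^{\beta/m}\psi\,\frac{du}u\Big)\quad\text{as }\epsilon\to0.$$
*The same statement holds with $o$ in place of $O$ in both hypothesis and conclusion.*

*Proof.* The power series of $u^{1-k-a}(u+\epsilon)^{-q}$ in $1-u$ has non-negative coefficients, each bounded as $\epsilon\to0$. Thus $\psi=\sum_{M>k}\lambda_M\psi_M$ on $(0,1)$, with coefficients $\lambda_M$ having the same two properties.

Since $\int u^{\beta/m}\psi_M\,du/u\asymp M^{-\beta/m}$, the first assertion follows by summing (5.1). For the second, note that $1/M=o(M^{-\beta/m})$, that any fixed number of terms contributes $O(1)$, and that the integral on the right tends to infinity. ■

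## 6. Lower bounds

### (*a*) *Too many moments*

**Proposition 6.1.** *Let $\phi$ be an admissible density. Suppose that a finite linear combination $g$ of the powers $v^{-1-\alpha/m}$, $\alpha\in\Lambda$, satisfies $g>0$ and $g'>0$ on $J$. Then the following hold.*

(i) *The density $\phi$ does not cancel $\Lambda$.*

(ii) *If $0<\beta\le1$ and $\Delta_\alpha(M)=O(M^{-\beta/m})$ for all $\alpha\in\Lambda$, then $\Omega(r)=O(r^\beta)$.*

*Such a function $g$ exists whenever $\sum_{\alpha\in\Lambda}1/\alpha=\infty$.*

*Proof.* Assume the hypothesis of (ii). Take $\psi(u)=u(u+\epsilon)^{-2}$ and $f_r(v)=g(v)\psi(V_mr^mv)$. By linearity and lemmas 5.1 and 5.2,
$$\int_0^{r_0}S_r(f_r)\,\frac{dr}r=O(\epsilon^{\beta/m-1}).$$
Since $u\psi(u)$ is increasing, $\tilde f_r(v)\ge vg'(v)\psi(V_mr^mv)$. Lemma 3.1 therefore gives $S_r(f_r)\gg\psi(r^m)\Omega(r)$. Keeping only the range $\epsilon^{1/m}\le r\le2\epsilon^{1/m}$, where $\psi(r^m)\asymp1/\epsilon$, we find that $\Omega(\epsilon^{1/m})=O(\epsilon^{\beta/m})$. This proves (ii).

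If $\phi$ cancelled $\Lambda$, the same argument would give $\Omega(r)=o(r)$, contrary to (3.1). This proves (i).

For the last assertion put $s=v^{-1/m}$, so that $J$ becomes an interval $[s_1,s_2]$ with $s_1>0$. We need a combination of the powers $s^{m+\alpha}$ which is positive there and has negative derivative. Choose a continuous $h$ on $[0,s_2]$ with
$$h(0)=0,\qquad h=-1\text{ on }[s_1,s_2],\qquad\int_0^{s_2}h\,ds=1.$$
By Müntz's theorem (Borwein & Erdélyi 1995, §4.2), divergence of $\sum1/\alpha$ implies that every continuous function vanishing at $0$ is a uniform limit on $[0,s_2]$ of combinations of the powers $s^{m+\alpha-1}$. Approximate $h$ closely and integrate from $0$. ■

### (*b*) *A single low moment*

**Proposition 6.2.** *If $1\le\alpha<\alpha_m$, no positive continuous density cancels $\{\alpha\}$.*

*Proof.* Put $b=(\alpha+1)/m$, so that $b<b_m$, and take $\psi(u)=u(u+\epsilon)^{-1-1/m}$. If $\phi$ cancels $\{\alpha\}$, lemmas 5.1 and 5.2 give
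$$\int_0^{r_0}S_r(f_r)\,\frac{dr}r=o(\log(1/\epsilon)),\tag{6.1}$$
where
$$f_r(v)=V_m^{-1/m}r^{-1}v^{-1-b}\chi(V_mr^mv),\qquad\chi(u)=\Big(\frac u{u+\epsilon}\Big)^{1+1/m}.$$
The function $\chi$ is increasing and $u\chi'/\chi$ is bounded. Hence, on $J$,
$$\tilde f_r\ge-bf_r,\qquad|f_r'|\ll f_r,\qquad\min f_r\asymp\|f_r\|_1\asymp\chi(r^m)/r.\tag{6.2}$$

Let $\delta>0$ be small. Choose finitely many smooth functions $\zeta_i$ with $\sum\zeta_i^2=1$ on $C$, and numbers $v_i\in J$, such that $|\phi-v_i|\le\delta$ on $C\cap\operatorname{supp}\zeta_i$. Put $g_i=\zeta_i(\phi-v_i)1_C$.

Let $r$ be small in terms of $\delta$, and let $x\in C\setminus\Sigma_r$. If $\zeta_i(x)\ne0$, then $|\phi-v_i|\le2\delta$ on the ball of radius $r$ about $x$. By (3.5) and (6.2),
$$H_{f_r}(\phi(x+r\,\cdot))\ge\tfrac12\sum_if_r(v_i)\zeta_i^2\big((1-c\delta)P_r[\phi]-b(1+c\delta)Q_r[\phi]\big),$$
with $c$ independent of $\delta$. For $|z|\le r$ we have
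$$g_i(x+z)-g_i(x)=\zeta_i(x)(\phi(x+z)-\phi(x))+O_\delta(r),$$
and therefore
$$\zeta_i^2P_r[\phi]\ge(1-\delta)P_r[g_i]-O_\delta(r^2),\qquad\zeta_i^2Q_r[\phi]\le(1+\delta)Q_r[g_i]+O_\delta(r^2).$$

Take $\delta$ so small that $b(1+c\delta)(1+\delta)\le b_m(1-c\delta)(1-\delta)$, and integrate over $C\setminus\Sigma_r$. Since $\sum g_i^2\le\delta^2$, the integrals involving the $g_i$ may be extended to $\mathbb R^m$ at a cost $O(\delta^2r\|f_r\|_1)$. With $c_\delta=\frac12(1-c\delta)(1-\delta)$ we obtain
$$S_r''(f_r)\ge c_\delta Y(r)-\big(O(\delta^2r)+O_\delta(r^2)\big)\|f_r\|_1,$$
where
$$Y(r)=\sum_if_r(v_i)\int_{\mathbb R^m}\big(P_r[g_i]-b_mQ_r[g_i]\big)\,dx.$$
Now add the estimate of lemma 3.2. By (6.2) we can fix $\delta$, and then $r_1>0$ and $c_4>0$, all independent of $\epsilon$, so that
$$S_r(f_r)\ge c_4\chi(r^m)+c_\delta Y(r)\quad\text{for }r\le r_1.$$

Each $rf_r(v_i)$ is a bounded increasing function of $r$. By (3.2) and lemma 4.2, $\int_0^\infty Y(r)\,dr/r\ge0$; the integrals converge absolutely for fixed $\epsilon$. The range $r>r_1$ contributes $O(1)$, both here and in (6.1). The left-hand side of (6.1) is therefore at least
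$$c_4\int_0^{r_1}\chi(r^m)\,\frac{dr}r-O(1)\gg\log(1/\epsilon),$$
which is a contradiction. ■

## 7. Cancelling the boundary term

We now place a rapid oscillation inside $C$. A weight $w(v)$ specifies how much of it occurs where the density is near the level $v$.

**Proposition 7.1.** *Let $K\ge1$ and $p\ge2$. Let $w\ge0$ be supported in $[\frac12,K]$, with $\sqrt w$ Lipschitz on $\mathbb R$. There is an admissible function $\phi$, with $a_1=\frac14$ and $a_2=2K$, which is Hölder continuous on $C$ with exponent $p/(2p+1)$ and satisfies*
$$S_r(f)=r\int\big(Tf+w(b_mf+\tilde f)\big)\,dv+O(r^{2-1/p}\|f\|_3)\quad\text{as }r\to0.\tag{7.1}$$

*Proof.* We may suppose that $[-l,l]^m$ lies in the interior of $C$. Write $x=(y,x')$, where $x'=(x_2,\dots,x_m)$, and let $\gamma$ be an affine map of $[-l,l]$ onto $[\frac12,K]$. Choose a smooth function $\phi_0$ on $C$, with values in $[\frac25,K+\frac1{10}]$, which equals $\gamma(x_2)$ near the cube and $1$ near $\partial C$. Define
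$$\phi(x)=\phi_0(x)+\sigma(x')W(y),\tag{7.2}$$
where
$$W(y)=y^p\cos(y^{-2p})\quad(0<y\le y_0),\qquad\sigma(x')=c_5\sqrt{w(\gamma(x_2))}\prod_{i\ge3}(l-|x_i|)\quad(x'\in[-l,l]^{m-1}),$$
and both functions vanish elsewhere. The constant $c_5$ is chosen at the end, independently of $y_0$. The number $y_0<l$ is a zero of the cosine, so small that $|\sigma W|\le\frac1{10}$.

The function $\sigma$ is Lipschitz. The bounds $|W|\le y^p$ and $|W'|\ll y^{-p-1}$ give the stated Hölder exponent.

Assume that $\|f\|_3\le1$. For small $r$, the term $S_r'(f)$ is the same as for $1_C$, for which $S_r''=0$. Proposition 2.1 therefore gives $S_r'(f)=r\int Tf\,dv+O(r^2)$.

In $S_r''(f)$ we need only consider
$$2r\le y\le y_0-r,\qquad x'\in[-l,l]^{m-1}.$$
At the other points of $C\setminus\Sigma_r$, the function $\phi(x+r\,\cdot)$ has oscillation $O(r)$, so the integrand is $O(r^2)$.

*Step 1: replacement by a plane wave.* Put
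$$v=\gamma(x_2),\qquad\tau=\sigma(x')y^p,\qquad\theta=y^{-2p},\qquad\eta=2pr\,y^{-2p-1},$$
and let $U(z)=v+\tau\cos(\theta-\eta z_1)$. For $|z|\le1$, Taylor's theorem gives
$$\phi(x+rz)=U(z)+r\gamma'z_2+O(R),\qquad R=ry^{p-1}+y^p\min(1,r^2y^{-2p-2}).$$

The first derivatives of $D_f$ and $D_{\tilde f}$ are bounded by a constant times the distance between their two arguments. Discarding the term $O(R)$ thus changes $H_f$ by
$$O\big(R\,(y^p\min(1,\eta)+r+R)\big).$$
The integral of this over $y$ is $O(r^{2-1/p})$, because
$$\int_0^\infty ry^{2p-1}\min(1,\eta)\,dy\ll r^{2-1/(2p+1)},\qquad\int_0^\infty y^{2p}\min(1,r^2y^{-2p-2})\,dy\ll r^{2-1/(p+1)}.$$
The term $r\gamma'z_2$ affects neither the value at $0$ nor the mean. As $\mathcal E(Z_2\mid Z_1)=0$, discarding it changes $H_f$ by $O(r^2)$.

*Step 2: averaging the phase.* Fix $x'$ and write $H_f(U)=\Psi(\tau,\eta,\theta)$. We have $U(z)-\bar U=\tau X(z)$, where
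$$X(z)=\cos(\theta-\eta z_1)-j(\eta)\cos\theta,\qquad|X|\le2\min(1,\eta),\qquad|\partial_\eta X|\le2.$$
The second form of (3.5) then gives
$$|\Psi|+|\tau\partial_\tau\Psi|+|\eta\partial_\eta\Psi|\ll\tau^2\min(\eta,\eta^2).\tag{7.3}$$

Let $\bar\Psi$ be the mean of $\Psi$ over a period in $\theta$. Expand $f$ and $\tilde f$ about $v$ in (3.5). The terms cubic in $\tau$ change sign under $\theta\mapsto\theta+\pi$, so
$$\bar\Psi=\tfrac14\tau^2\big(f(v)(1-j(\eta))^2+\tilde f(v)(1-j(\eta)^2)\big)+O(\tau^4\min(1,\eta^2)).\tag{7.4}$$

The primitive $\Psi^*=\int_0^\theta(\Psi-\bar\Psi)$ is periodic in $\theta$ and also obeys (7.3). Regarding $\tau$, $\eta$ and $\theta$ as functions of $y$, we get
$$\Psi-\bar\Psi=\frac d{dy}\Big(\frac{\Psi^*}{\theta'}\Big)+O\big(y^{4p}\min(\eta,\eta^2)\big).$$
On integration over $[2r,y_0-r]$, the end terms are $O(r^2)$. The last remainder, and that in (7.4), have integrals $O(r^{2-1/(2p+1)})$.

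*Step 3: the main term.* The main term of (7.4) may be integrated over all $y>0$ at a further cost $O(r^2)$. Since
$$y^{2p}\,|dy|=\frac{2pr}{2p+1}\,\frac{|d\eta|}{\eta^2},$$
equation (4.1) gives
$$S_r''(f)=c_6r\int\sigma(x')^2\,(b_mf+\tilde f)(\gamma(x_2))\,dx'+O(r^{2-1/p}),$$
where $c_6>0$ depends only on $m$ and $p$. The image of $\sigma^2dx'$ under $x'\mapsto\gamma(x_2)$ is a constant multiple of $w(v)\,dv$. Choosing $c_5$ so that this multiple is $1/c_6$ yields (7.1). ■

### (*a*) *Main theorem*

**Theorem 7.2.** *Let $C$ be a compact convex body of unit volume in $\mathbb R^m$, $m\ge2$, and let $\Lambda$ be a non-empty set of positive integers.*

(i) *If (1.4) fails, then for every positive continuous density on $C$ and every $k$ there is an $\alpha\in\Lambda$ with*
$$\limsup_{M\to\infty}M^{1/m}|\Delta_\alpha(M)|>0.$$

(ii) *If (1.4) holds, then for each $0<\rho<\frac12$ there is a positive density on $C$, Hölder continuous with exponent $\frac12-\rho$, such that for all $\alpha\in\Lambda$ and all $k$,*
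$$\Delta_\alpha(M)=O(M^{-2/m+\rho})\quad\text{as }M\to\infty.$$

*Proof.* Since $\alpha_m$ is not an integer, part (i) follows from propositions 6.1 and 6.2.

For part (ii), write $b=(\alpha+1)/m$, so that $b>b_m$ for all $\alpha\in\Lambda$. If $f=v^{-1-b}$, then $\tilde f=-bf$. We therefore seek a weight $w$ as in proposition 7.1 with
$$\int\big(T-(b-b_m)w\big)v^{-1-b}\,dv=0\quad\text{for all }\alpha\in\Lambda.\tag{7.5}$$
By Fubini's theorem, these equations are all satisfied by the non-negative function
$$w_0(v)=v^{b_m}\int_0^vT(t)t^{-1-b_m}\,dt.$$
It vanishes for $v\le\frac12$ and is a positive multiple of $v^{b_m}$ for $v\ge1$. Its square root is locally Lipschitz, because $T(v)\asymp v-\frac12$ on $(\frac12,1)$. It remains to make the support bounded.

Let $\zeta$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $L\ge1$, the moments lost on multiplying $w_0$ by $\zeta(v/L)^2$ are
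$$t_\alpha=\int w_0(v)\big(1-\zeta(v/L)^2\big)v^{-1-b}\,dv\ll L^{-(\alpha-\alpha_m)/m},\tag{7.6}$$
uniformly in $\alpha\in\Lambda$ and $L$.

To restore them we use the following theorem (Luxemburg & Korevaar 1971; see also Clarkson & Erdős 1943). *If $\Lambda$ is a set of positive integers with $\sum1/\alpha<\infty$, and $I\subset(0,\infty)$ is a compact interval of positive length, there is $A>1$ such that each $s^\alpha$, $\alpha\in\Lambda$, has distance at least $A^{-\alpha}$ in $L^2(I)$ from the span of the others.*

Under $s=v^{-1/m}$ we have $v^{-1-b}|dv|=ms^\alpha|ds|$. By duality there are functions $w_\alpha$ supported in $[2,3]$, with $L^1$ norms $O(A^\alpha)$, such that
$$\int w_\alpha(v)\,v^{-1-(\alpha'+1)/m}\,dv=1\{\alpha=\alpha'\}\qquad(\alpha,\alpha'\in\Lambda).$$
Multiplicative convolution with a fixed smooth non-negative bump on $[1,2]$ preserves the zero moments, and multiplies the remaining one by a factor $\gg2^{-b}$. After renormalizing and enlarging $A$, we may thus take $w_\alpha$ to be smooth and supported in $[2,6]$, with $C^1$ norm at most $A^\alpha$. Put
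$$w(v)=w_0(v)\zeta(v/L)^2+\sum_{\alpha\in\Lambda}t_\alpha w_\alpha(v).$$
By (7.6), the sum tends to zero in $C^1$ as $L\to\infty$. For large $L$, therefore, $w$ is positive on $[2,6]$, meets the conditions of proposition 7.1 with $K=2L$, and satisfies (7.5).

Take the function supplied by that proposition, and multiply it by the constant $\lambda$ which makes it a probability density. This replaces $S_r(f)$ by $\lambda^2S_r(f(\lambda\,\cdot))$. For the resulting density we have
$$S_r(f)=r\mathcal L(f)+O(r^{2-1/p}\|f\|_3),$$
where $\mathcal L$ is a bounded linear functional on $C^1(J)$ which annihilates $v^{-1-b}$ for every $\alpha\in\Lambda$. By (5.3),
$$\Delta_\alpha(M)=\alpha c_3\,\mathcal L\Big(\int_0^\infty f_r\,dr\Big)+O(M^{-(2-1/p)/m}).$$
By (5.2), $\int_0^\infty f_r(v)\,dr$ is a constant multiple of $v^{-1-b}$, whatever the values of $M$ and $k$. The first term therefore vanishes, and taking $p$ large completes the proof. ■

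By lemma 4.1, $\alpha_m<1$ for $m\le4$, while $\alpha_m>5(\sqrt2-1)-1>1$ for $m\ge5$. This gives the statement about the mean made in §1.

## 8. Discussion

### (*a*) *The exact smoothness condition*

**Theorem 8.1.** *Let $\phi$ be an admissible density, let $k$ be fixed and let $0<\beta\le1$. Then $\Delta_\alpha(M)=O(M^{-\beta/m})$ for every positive integer $\alpha$ if and only if $\Omega(r)=O(r^\beta)$.*

*Proof.* Sufficiency follows from lemma 3.1 and (5.3), and necessity from proposition 6.1. ■

Thus an admissible density satisfies (1.2) for all $\alpha$ and $\rho$ exactly when $\Omega(r)=O(r^\beta)$ for all $\beta<1$. One may take $\rho=0$ exactly when $\Omega(r)=O(r)$, which holds, for example, when $\phi$ is Hölder continuous with exponent $\frac12$.

If the Hölder exponent exceeds $\frac12$, then $S_r''(f)=o(r)\|f\|_1$. Lemma 3.2 and (5.3) then give $\Delta_\alpha(M)\asymp M^{-1/m}$ for every $\alpha\ge1$ and all large $M$. This is therefore the true order of the error under the hypotheses of Evans *et al.* It also shows that the Hölder exponent in theorem 7.2(ii) cannot be raised above $\frac12$.

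### (*b*) *The cost of cancelling many moments*

Let $\alpha_*$ be the least positive integer exceeding $\alpha_m$, and let $\Lambda_N=\{\alpha_*,\dots,N\}$.

**Theorem 8.2.** *Among positive continuous densities on $C$ which cancel $\Lambda_N$, the infimum of $\max\phi/\min\phi$ is $\asymp N^{2m}$ as $N\to\infty$, with constants depending only on $C$.*

*Proof. Lower bound.* Take $a_1=\min\phi$ and $a_2=\max\phi$. In the notation of proposition 6.1, $s_2/s_1\asymp(a_2/a_1)^{1/m}$. Define the Fejér polynomial $F$, of degree $n-1$, by
$$F(s)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,\qquad s=2s_2\sin^2\theta.$$
Then $F(0)=1$. With $\delta=n^{-1}\sqrt{2s_2/s_1}$, direct calculation gives $|F|\le\delta^2$ and $|sF'|\le\delta(\sqrt2+\delta)$ on $[s_1,s_2]$.

Hence, for some $n\ll\sqrt{s_2/s_1}$, the polynomial
$$s^{-1}(1-F(s))^{m+\alpha_*+1}$$
is positive with negative derivative on $[s_1,s_2]$. It is divisible by $s^{m+\alpha_*}$ and has degree $O(n)$. By proposition 6.1, $\phi$ can cancel $\Lambda_N$ only if this degree exceeds $m+N$. Thus $N\ll(a_2/a_1)^{1/(2m)}$.

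*Upper bound.* Take $L=1$ in (7.6). In the variable $s$ we have $t_\alpha=\int s^{\alpha-\alpha_*}\,d\nu$, where $\nu$ has density proportional to
$$s^{\alpha_*-\alpha_m-1}\big(1-\zeta(s^{-m})^2\big).$$
This is a positive mixture of the Jacobi weights $s^{\alpha_*-\alpha_m-1}$ on intervals $[0,s']$ with $\frac12\le s'\le1$.

Let $n=N-\alpha_*+1$. The least node of the $n$-point Gauss rule for $\nu$ is the minimum of $\int s\Pi^2\,d\nu/\int\Pi^2\,d\nu$ over non-zero polynomials $\Pi$ of degree less than $n$. For each of the Jacobi weights the least node is $\gg n^{-2}$ (Szegő 1975, §8.1), so the same is true for $\nu$. The Gauss rule therefore gives
$$t_\alpha=\sum_{i=1}^n\lambda_iv_i^{-1-(\alpha+1)/m}\qquad(\alpha\in\Lambda_N),$$
with $\lambda_i>0$ and distinct points $1<v_i\ll N^{2m}$.

This system is of Vandermonde type and is invertible. We may thus replace the point masses by squares $\zeta_i^2$ of narrow smooth bumps, with new coefficients $\lambda_i'$ which are still positive. The weight $w=w_0\zeta^2+\sum\lambda_i'\zeta_i^2$ satisfies (7.5), has a Lipschitz square root, and is supported in $[\frac12,K]$ with $K\ll N^{2m}$. The proof of theorem 7.2 now gives a density which cancels $\Lambda_N$ and has $\max\phi/\min\phi\le8K$. ■

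### (*c*) *Remaining questions*

In the plane, the densities of theorem 7.2(ii) come within a factor $M^\rho$ of the torus rate $1/M$. We have not determined whether the exponent $2/m$ can be exceeded for $m\ge3$, or whether Hölder exponent exactly $\frac12$ can be attained. The summability condition in (1.4) is necessary for all admissible densities, but our proof that $\min\Lambda>\alpha_m$ is necessary uses continuity.
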